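# Sharp Duality Gaps for Variance-Constrained Stochastic Graph Neural Networks with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic graph neural networks (SGNNs) run over random graphs and can be trained under a bound on their output variance. Gao and Isufi solve this problem in the dual domain, but bound the duality gap only for a surrogate problem and under a universality assumption. We determine the worst-case gap for the variance constraint itself, for nonnegative convex losses and positively homogeneous output nonlinearities. Call the reduction in loss over the zero output the *gain*. The dual overestimates the optimal gain by a factor of at most $5/4$, and rescaling Lagrangian minimizers gives a feasible SGNN with $4/5$ of the optimal gain, up to an arbitrarily small error. With $m$ variance constraints, the factor is $1+m/4$ for $m\le4$ and $\sqrt m$ for $m\ge4$. These constants cannot be improved. For ReLU SGNNs with at least four layers and the width part of the input, beating them is NP-hard for each of the squared, absolute, hinge and logistic losses, even with an oracle that minimizes the Lagrangian. For a suitable convex loss, the factor $5/4$ is approached at every depth, width and filter order. For the squared loss and one constraint, the supremum of the gap is $(5\sqrt5-11)/2\approx9.02\%$ of the label energy.

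## I. Introduction

Graph filters and graph neural networks are often executed over networks whose links fail at random, which makes their outputs random. The work in [2] analyzed the mean and variance of graph filters in this setting, and [3] introduced stochastic graph neural networks (SGNNs), which include the failures in training. Gao and Isufi [1] added a constraint on the output variance and trained the SGNN with a primal-dual method. Their duality analysis builds on [4]. It replaces the variance by two moment constraints and assumes that the SGNN is nearly universal. As they point out [1, Sec. III and Remark 4], this leaves dual methods without a performance guarantee for the variance constraint itself.

The general theory of constrained learning also relies on rich models. The works in [5], [6] bound the duality gap by an approximation error weighted by a multiplier, and [7] bounds the infeasibility of Lagrangian minimizers in similar terms. The authors of [8], [9] obtain zero gaps over densely decomposable or universal classes, with [8] covering risk constraints. The work in [10] shows that a duality gap of multi-branch networks shrinks with the number of branches. On the negative side, [11], [12] show that penalized training can miss a constrained optimum.

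These results do not say how much dual learning can lose for a given SGNN. Enlarging the SGNN does not settle the matter, because extra features require extra transmissions and change the variance levels that are attainable. We determine the worst-case loss exactly, for nonnegative convex losses and positively homogeneous output nonlinearities. Performance is measured by the gain, that is, the reduction in expected loss over the zero output. For $m$ variance constraints, the answer is

$$
\rho_m=\begin{cases}1+m/4,& m\le4,\\ \sqrt m,& m\ge4.\end{cases}\tag{1}
$$

Our contributions are the following.

(i) *Rescaled dual learning (Section III):* The dual gain is at most $\rho_m$ times the optimal gain, with no universality assumption. Given approximate Lagrangian minimizers, as assumed in [1], a scalar bisection returns one feasible SGNN with nearly $1/\rho_m$ of the optimal gain.

(ii) *Lower bounds on the duality gap (Section IV):* Every ReLU, leaky ReLU or absolute-value architecture approaches the factor $\rho_1=5/4$ on some task with a convex loss. For the squared loss and $m=1$, we find the sharp relation between the primal and dual values. It is approached by SGNNs that can fit the labels exactly.

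(iii) *Computational hardness (Section V):* For ReLU SGNNs with at least four layers and growing width, and for each of four standard losses, beating $1/\rho_m$ by a constant is NP-hard. This holds on trees, and even if the Lagrangian can be minimized for free.

We also show that, for $m=1$, the guarantee of an optimally tuned variance regularizer without rescaling is exactly $1/2$.

Several ingredients come from elsewhere. Scaling into the feasible set is standard in homogeneous quadratic optimization [13]. Comparing a quasi-concave function with a concave majorant is classical in interpolation theory [14], and rounding Lagrangian solutions is familiar from [15]. Fitting a single ReLU is known to be hard [16], and our reduction starts from the hardness of independent set [17], [18]. Here the hard instance must also be invisible to the Lagrangian, and must be embedded in an SGNN so that no choice of filters can lower its variance. Proofs and lemmas are in the appendices.

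## II. Stochastic Graph Neural Network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an unweighted undirected graph with $n$ nodes. Its shift operator is the adjacency or the Laplacian matrix. In the GRES$(p,q)$ model of [1], designated edges are dropped with probability $p$ and designated non-edges are added with probability $q$, all independently. We call an edge *random* if it may be dropped and *stable* otherwise. Our upper bounds hold for every such model, and our examples add no edges.

**Architecture.** An SGNN with $L$ layers and filter order $K$ computes

$$
\mathbf x_\ell^f=\sigma_\ell\Big(\sum_g\sum_{k=0}^K h_{k\ell}^{fg}\,\mathbf S_{k\ell}^{fg}\cdots\mathbf S_{1\ell}^{fg}\,\mathbf x_{\ell-1}^g\Big),\qquad \ell=1,\dots,L,\tag{2}
$$

where the shift operators are independent realizations. There is one input $\mathbf x$, each hidden layer has $F$ features, and there is one output $\boldsymbol\Phi(\mathbf x;\mathcal H)$. The parameter $\mathcal H$ collects the real filter coefficients.

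Fix a finite training set $\mathcal T$ and a loss. Let $\mathcal C(\mathcal H)$ be the cost, that is, the loss averaged over the data and the graph realizations. Let $\mathcal C_0$ be the cost of the zero output. The *gain* is $G(\mathcal H)=\mathcal C_0-\mathcal C(\mathcal H)$. For the squared loss, $\mathcal C_0$ is the label energy and $G/\mathcal C_0$ is the fraction of it that the SGNN explains.

**Variance constraints.** Partition the nodes into regions $\mathcal V_1,\dots,\mathcal V_m$ with bounds $C_1,\dots,C_m>0$, and set

$$
V_j(\mathcal H)=\frac1{C_j|\mathcal V_j|}\sum_{i\in\mathcal V_j}\mathbb E_{\mathcal T}\operatorname{Var}\big[[\boldsymbol\Phi(\mathbf x;\mathcal H)]_i\big],
$$

where the variance is over the graph realizations. We call $\mathcal H$ *feasible* if every $V_j(\mathcal H)\le1$. The primal value and the optimal gain are

$$
\mathbb P=\inf_{\mathcal H\text{ feasible}}\mathcal C(\mathcal H),\qquad G^*=\mathcal C_0-\mathbb P.\tag{3}
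$$

For $m=1$ we write $V$ and $C_v$, and (3) is problem (4) of [1]. The Lagrangian and the dual value are

$$
\mathcal L(\mathcal H,\boldsymbol\gamma)=\mathcal C(\mathcal H)+\sum_j\gamma_j\big(V_j(\mathcal H)-1\big),\qquad
\mathbb D=\sup_{\boldsymbol\gamma\ge0}\inf_{\mathcal H}\mathcal L(\mathcal H,\boldsymbol\gamma)\le\mathbb P.\tag{4}
$$

An infimum is at most an average. Hence, for a *mixture* of networks $\mathcal H_i$ with probability weights $\theta_i$,

$$
\sum_i\theta_iV_j(\mathcal H_i)\le1\ \text{ for all }j\quad\Longrightarrow\quad\mathcal C_0-\mathbb D\ge\sum_i\theta_iG(\mathcal H_i).\tag{5}
$$

**Problem motivation.** The surrogate in [1] requires $\frac1n\mathbb E[\mathbf 1^\top\boldsymbol\Phi]\ge C_f\ge0$ and $\frac1n\mathbb E\|\boldsymbol\Phi\|^2\le C_v+C_f^2$. Together these imply

$$
\tfrac1n\mathbb E\|\boldsymbol\Phi-C_f\mathbf 1\|^2\le C_v,
$$

so the surrogate also suppresses variation across nodes. Suppose the label equals the input, with half its entries $0$ and half $2$. The identity ReLU network has zero error and zero variance, while every output allowed by the surrogate has root mean squared error at least $1-\sqrt{C_v}$. A guarantee for the surrogate therefore does not transfer to (3).

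## III. Rescaled Dual Learning

### A. Duality Gap

We use two assumptions.

**Assumption 1.** The output nonlinearity is positively homogeneous: $\sigma_L(tz)=t\sigma_L(z)$ for all $t\ge0$.

**Assumption 2.** The loss is finite, nonnegative and convex in the output.

Assumption 1 covers the ReLU, the leaky ReLU, the absolute value and the identity. Assumption 2 covers the squared loss and the cross entropy on logits. It takes the place of the Lipschitz condition on the loss in [1].

Write $t\mathcal H$ for the network whose last-layer coefficients are multiplied by $t\ge0$. Its output is $t\boldsymbol\Phi$, so

$$
V_j(t\mathcal H)=t^2V_j(\mathcal H),\qquad\text{and}\qquad G(t\mathcal H)\ge tG(\mathcal H)\ \text{ if }t\le1.\tag{6}
$$

In particular, the *rescaled network*

$$
\widehat{\mathcal H}=\mathcal H/s(\mathcal H),\qquad s(\mathcal H)=\max\Big\{1,\sqrt{V_1(\mathcal H)},\dots,\sqrt{V_m(\mathcal H)}\Big\},
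$$

is always feasible.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\mathcal C_0-\mathbb D\le\rho_mG^*$. For $m=1$, this reads $\mathbb P-\mathbb D\le G^*/4$.*

*(b) Let $m=1$, let the loss be the squared error on a set of labeled nodes, and write $\mathbb P=r^2\mathcal C_0$ with $r\in[0,1]$. Then*

$$
\mathbb D\ge\frac{2r^3}{1+r}\,\mathcal C_0,\qquad\text{and hence}\qquad\mathbb P-\mathbb D\le\frac{5\sqrt5-11}{2}\,\mathcal C_0.\tag{7}
$$

*Proof.* See Appendix A. ∎

The constants do not depend on the graph, the edge probabilities, the architecture or the size of an optimal multiplier.

### B. Primal Recovery

Theorem 1 compares values. To obtain a network, we use the counterpart of [1, Assumption 7].

**Assumption 3.** For any $\boldsymbol\gamma\ge0$, the primal phase returns a *$\xi$-minimizer*, meaning an $\mathcal H$ with $\mathcal L(\mathcal H,\boldsymbol\gamma)\le\inf\mathcal L(\cdot,\boldsymbol\gamma)+\xi$. Its variances and the cost of $\widehat{\mathcal H}$ are evaluated exactly.

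Set $a=\max\{1,\sqrt m/2\}$ and $b=1/(4a)$, so that $\rho_m=a+bm$.

**Algorithm 1 (Rescaled dual learning).** Set $g_-=0$ and $g_+=\mathcal C_0$, and store the zero network. Repeat the following steps $T$ times, then return the stored network.

1. Set $g=(g_-+g_+)/2$ and compute a $\xi$-minimizer $\mathcal H$ for $\boldsymbol\gamma=bg\mathbf 1$.
2. If $G(\widehat{\mathcal H})>g$, store $\widehat{\mathcal H}$ and set $g_-=g$. Otherwise set $g_+=g$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Algorithm 1 returns a feasible SGNN with gain at least $(G^*-\xi)/\rho_m-2^{-T}\mathcal C_0$.*

*(b) Consider instead the dual ascent $\boldsymbol\gamma_{t+1}=[\boldsymbol\gamma_t+\eta(\mathbf V(\mathcal H_t)-\mathbf 1)]_+$ from $\boldsymbol\gamma_0=\mathbf 0$, where $\mathbf V=(V_j)_j$ and $\mathcal H_t$ is a $\xi$-minimizer for $\boldsymbol\gamma_t$. Suppose $\|\mathbf V(\mathcal H_t)-\mathbf 1\|\le R$ for all $t$. Then the best of $\widehat{\mathcal H}_0,\dots,\widehat{\mathcal H}_{T-1}$ and the zero network has gain at least*

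$$
\frac1{\rho_m}\Big(G^*-\xi-\frac{\eta R^2}{2}-\frac{\mathcal C_0^2}{8\eta T}\Big).
$$

*Proof.* See Appendix B. ∎

Part (b) gives a guarantee for the primal-dual procedure of [1] on the original problem, once its iterates are rescaled. Part (a) reaches the same ratio with logarithmically many primal phases, for any number of constraints.

## IV. Lower Bounds on the Duality Gap

Throughout this section, $m=1$.

### A. Arbitrary Architectures

We first show that no choice of depth, width or filter order improves the factor $5/4$.

**Theorem 3.** *Fix $L,F,K\ge1$ and $\kappa\in[-1,1)$. Let every layer use $\sigma(z)=\max\{z,\kappa z\}$, except that the last layer may be linear if $L\ge2$. Fix a graph $\mathcal G_0$ with at least one edge, either shift operator, $p\in(0,1)$ and $\delta>0$.*

*Then there exist a disjoint union of copies of $\mathcal G_0$ with all edges random, one training sample, a nonnegative convex Lipschitz loss and a bound $C_v>0$ such that*

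$$
G^*\le1\qquad\text{and}\qquad\mathcal C_0-\mathbb D\ge\tfrac54-\delta.
$$

*Proof.* See Appendix C. ∎

The proof takes a network whose mean response has as many breakpoints as the architecture allows, and a second network with one breakpoint elsewhere. The dual can mix the two, but no single network can combine them.

### B. Squared Loss

The task in Theorem 3 depends on the architecture. The next task uses the squared loss, is the same for all widths, and can be fitted exactly.

**Theorem 4.** *Fix $L\ge2$, $K\ge1$, $p,r\in(0,1)$ and $0<\delta<\min\{r,1-r\}$. Consider ReLU SGNNs with the adjacency shift and the squared loss. There is a tree with $n=8LK+4$ nodes and one random edge, and one training sample with three labeled nodes and $\mathcal C_0=1$, such that the following hold for every $F\ge2$.*

*(a) Some SGNN has zero cost and $\mathbb E\|\boldsymbol\Phi-\mathbb E\boldsymbol\Phi\|^2=p(1-p)/(F-1)$.*

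*(b) For $C_v=p(1-p)(1-r)^2/(n(F-1))$, we have*

$$
(r-\delta)^2\le\mathbb P\le r^2\qquad\text{and}\qquad\mathbb D\le\frac{2r^3}{1+r}.
$$

*Proof.* See Appendix D. ∎

Thus both inequalities in (7) are sharp, the second at $r=(\sqrt5-1)/2$.

The example also limits the approach through approximation errors. Consider problem (3) over arbitrary functions. The mean output of the network in part (a) solves it with zero cost, zero variance and a zero multiplier. The SGNN approximates this solution with an error that vanishes as $F\to\infty$, yet the gap stays near $9\%$ of the label energy. This does not contradict [1] or [5]. Their arguments need enough slack in the constraints to absorb the approximation error, and here $C_v$ shrinks with $F$.

## V. Computational Hardness

A large gap alone does not exclude a better way of turning Lagrangian minimizers into a feasible network. We now exclude every efficient way.

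We consider losses $\sum_ic(y_i,[\boldsymbol\Phi]_i)$ over a set of nodes with labels $y_i=\pm1$. We call the loss *standard* if $c(y,z)$ is one of

$$
(y-z)^2,\qquad|y-z|,\qquad(1-yz)_+,\qquad\log(1+e^{-yz}).
$$

A *Lagrangian oracle* takes rational $\boldsymbol\gamma\ge0$ and $\xi>0$. It returns a $\xi$-minimizer for the given instance, together with its variances. An algorithm with oracle access must succeed for every such oracle.

**Theorem 5.** *Fix $m\ge1$, $L\ge4$, $K\ge1$, a rational $p\in(0,1)$, a standard loss and $\delta>0$. Consider ReLU SGNNs with the adjacency shift on trees, with one training sample.*

*(a) There are a tree, a partition and a sample such that, for every $F\ge m+1$, suitable variance bounds give $G^*>0$ and $\mathcal C_0-\mathbb D\ge(\rho_m-\delta)G^*$.*

*(b) Let $F$ be part of the input, in unary. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with a Lagrangian oracle always returns a feasible SGNN with gain at least $(1/\rho_m+\delta)G^*$.*

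*Proof.* See Appendix E. ∎

On the hard instances, the cost is computed by one forward pass, so Algorithm 1 needs only the oracle. The ratio $1/\rho_m$ is therefore the exact threshold. For the single constraint of [1], it is $4/5$.

The construction also determines the guarantee of the variance regularizer discussed in [1, Sec. III-B], and the possible shapes of the trade-off between cost and variance.

**Proposition 1.** *Let $m=1$ and let Assumptions 1 and 2 hold.*

*(a) If $G^*>0$, every minimizer of $\mathcal L(\cdot,G^*/2)$ is feasible and has gain at least $G^*/2$. For each $\delta>0$, there is an instance with $G^*>0$ in which every feasible Lagrangian minimizer, for every $\gamma\ge0$, has gain at most $(1/2+\delta)G^*$.*

*(b) The function $g(s)=\sup\{G(\mathcal H):V(\mathcal H)\le s^2\}$ is nondecreasing, and $g(s)/s$ is nonincreasing. Conversely, let $N\ge2$, let $0<s_1<\dots<s_N$, and let $g_1\le\dots\le g_N$ be positive integers with $g_i/s_i$ nonincreasing. Then some instance has $g(s_i)=g_i$ for all $i$.*

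*The instances use ReLU SGNNs on trees with the hinge loss.*

*Proof.* See Appendix F. ∎

**Remark 1.** The lower bounds are worst-case statements about one SGNN of the prescribed size. Averaging the outputs of several SGNNs turns the mixture in (5) into a feasible predictor, but multiplies the number of transmissions. The trees of Theorems 4 and 5 contain stable edges, and their output variance arises at unlabeled nodes. In Theorem 3, all edges are random and the loss reads random outputs.

## VI. Conclusions

For nonnegative convex losses and positively homogeneous output nonlinearities, variance-constrained SGNNs admit a duality guarantee without a surrogate or a universality assumption. With one constraint and exact Lagrangian minimization, a tuned regularizer secures one half of the optimal gain, and rescaling raises the guarantee to four fifths. Both constants are sharp. For deep ReLU SGNNs of growing width, improving the second is NP-hard even with a Lagrangian oracle. It remains open which conditions on the graph and the data force a smaller gap.

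## Appendix A: Proof of Theorem 1

**Convex losses.** Since $a\ge1$ and $4ab=1$, we have $a+bs^2\ge\max\{1,s\}$ for all $s\ge0$. Therefore $s(\mathcal H)\le a+b\sum_jV_j(\mathcal H)$.

Suppose $g\ge0$ and $G(\widehat{\mathcal H})\le g$. By (6),

$$
G(\mathcal H)\le s(\mathcal H)\,G(\widehat{\mathcal H})\le g\Big(a+b\sum_jV_j(\mathcal H)\Big).
$$

Substituting into (4) gives

$$
g\ge\max\{0,G(\widehat{\mathcal H})\}\quad\Longrightarrow\quad\mathcal L(\mathcal H,bg\mathbf 1)\ge\mathcal C_0-\rho_mg.\tag{8}
$$

The value $g=G^*$ satisfies the premise for every $\mathcal H$. This proves (a).

**Squared loss.** The case $\mathbb P=0$ follows from $\mathbb D\ge0$, and the case $r=1$ follows from (a). Otherwise normalize $\mathcal C_0=1$ and set $\gamma=r^2(1-r)/(1+r)$. We claim that $\mathcal C(\mathcal H)+\gamma V(\mathcal H)\ge r^2$ for every $\mathcal H$.

The claim is immediate if $\mathcal H$ is feasible, so let $V(\mathcal H)=s^2>1$. The square root of the cost is an $L^2$ distance, and the triangle inequality gives

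$$
r\le\sqrt{\mathcal C(\mathcal H/s)}\le1-\frac1s+\frac{\sqrt{\mathcal C(\mathcal H)}}s.
$$

With $t=s(1-r)$, this says $\mathcal C(\mathcal H)\ge(1-t)_+^2$. By the Cauchy–Schwarz inequality,

$$
\mathcal C(\mathcal H)+\gamma s^2\ge r^2\Big(\frac{(1-t)_+^2}{r^2}+\frac{t^2}{1-r^2}\Big)\ge r^2\big((1-t)_++t\big)^2\ge r^2.
$$

Hence $\mathbb D\ge r^2-\gamma=2r^3/(1+r)$. The gap is at most $\gamma$, which is largest when $r^2+r=1$ and then equals $(5\sqrt5-11)/2$. ∎

## Appendix B: Proof of Theorem 2

**Bisection.** The stored network is always feasible and has gain at least $g_-$. We also always have $\rho_mg_+\ge G^*-\xi$. This holds initially because $G^*\le\mathcal C_0$. Whenever $g_+$ is set to $g$, (8) gives

$$
\mathcal C_0-\rho_mg\le\mathcal L(\mathcal H,bg\mathbf 1)\le\mathbb D+\xi\le\mathbb P+\xi,
$$

so it is preserved. After $T$ steps, $g_+-g_-=2^{-T}\mathcal C_0$. This proves (a).

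**Dual ascent.** Let $g\in[0,\mathcal C_0]$ be the gain of the selected network and set $\boldsymbol\gamma=bg\mathbf 1$. Since $mb^2\le1/4$, we have $\|\boldsymbol\gamma\|^2\le\mathcal C_0^2/4$. The projection is nonexpansive, so

$$
\|\boldsymbol\gamma_{t+1}-\boldsymbol\gamma\|^2\le\|\boldsymbol\gamma_t-\boldsymbol\gamma\|^2-2\eta\big[\mathcal L(\mathcal H_t,\boldsymbol\gamma)-\mathcal L(\mathcal H_t,\boldsymbol\gamma_t)\big]+\eta^2R^2.
$$

By (8) and $\mathcal L(\mathcal H_t,\boldsymbol\gamma_t)\le\mathbb P+\xi$, the bracket is at least $G^*-\rho_mg-\xi$. Summing over $t<T$ and dividing by $2\eta T$ proves (b). ∎

## Appendix C: Proof of Theorem 3

**Mean response.** Let $\{1,2\}$ be an edge of $\mathcal G_0$. For $t\in\mathbb R$, set $\mathbf x(t)=\mathbf e_1+t\mathbf e_2$ for the adjacency shift, and $\mathbf x(t)=\mathbf 1-t\mathbf e_2$ for the Laplacian. In both cases $[\mathbf x(t)]_1=1$ and $[\mathbf S\mathbf x(t)]_1=\zeta t$, where $\zeta$ indicates that the edge is present. Define

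$$
\mu_{\mathcal H}(t)=\mathbb E[\boldsymbol\Phi(\mathbf x(t);\mathcal H)]_1.
$$

For each realization, the output is continuous and piecewise affine in $t$. Linear combinations create no new breakpoints, and each application of $\sigma$ at most doubles the number of pieces. There are finitely many realizations, so the number of breakpoints of $\mu_{\mathcal H}$ is bounded uniformly in $\mathcal H$. Let $B$ be its maximum, attained by a network $\mathcal H^\circ$ with breakpoints $t_1,\dots,t_B$.

Choose $t_0$ different from these points. Let $\mathcal H'$ apply the filter $-t_0\mathbf I+\mathbf S$ in the first layer and pass this feature through identity filters afterwards. Then $\mu_{\mathcal H'}(t)$ equals $(1-p)(\sigma_L\circ\dots\circ\sigma_1)(t-t_0)$ plus a constant. It has exactly one breakpoint, at $t_0$. In particular, $B\ge1$.

Choose $\tau>0$ so that the intervals $[t_j-\tau,t_j+\tau]$ are disjoint, and define

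$$
\Delta_j(\mathcal H)=A_j\big(\mu_{\mathcal H}(t_j-\tau)-2\mu_{\mathcal H}(t_j)+\mu_{\mathcal H}(t_j+\tau)\big),\qquad j=0,\dots,B.
$$

For $j\ge1$, choose $A_j=\pm1$ so that $\Delta_j(\mathcal H^\circ)>0$. The constant $A_0\ne0$ is fixed below. A nonzero $\Delta_j$ requires a breakpoint in the $j$th interval, so the maximality of $B$ gives

$$
\Delta_0(\mathcal H)\Delta_1(\mathcal H)\cdots\Delta_B(\mathcal H)=0\qquad\text{for every }\mathcal H.\tag{9}
$$

**Graph and variance bound.** For each of the $3(B+1)$ points $t$ used above, take $R$ copies of $\mathcal G_0$ with input $\mathbf x(t)$. The node-averaged variance $v(\mathcal H)$ on their union does not depend on $R$. Set

$$
C_v=\inf\Big\{v(\mathcal H):\min_{j\ge1}\Delta_j(\mathcal H)\ge1\Big\}.
$$

A multiple of $\mathcal H^\circ$ shows that $C_v<\infty$.

We next show that $C_v>0$. With some probability $\pi>0$, all edges of a copy are absent in all shifts. The output at node 1 is then a number $\mu^0_{\mathcal H}$ that does not depend on $t$. Thus the variance at that node is at least $\pi(\mu_{\mathcal H}(t)-\mu^0_{\mathcal H})^2$. If $\Delta_1(\mathcal H)\ge1$, one of its three points has $|\mu_{\mathcal H}(t)-\mu^0_{\mathcal H}|\ge1/4$. This bounds $v(\mathcal H)$ below by a positive constant.

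Every feasible network has $\min_{j\ge1}\Delta_j\le1$, since otherwise shrinking it would contradict the definition of $C_v$.

Fix $\epsilon\in(0,1)$. Doubling a near-minimizer in the definition of $C_v$ gives a network $\mathcal H_2$ with $\min_{j\ge1}\Delta_j\ge2$ and $V\le4+4\epsilon$. By (9), $\Delta_0(\mathcal H_2)=0$. Let $\mathcal H_1$ be a positive multiple of $\mathcal H'$ with $V\le\epsilon$, and choose $A_0$ so that $\Delta_0(\mathcal H_1)=1$. All other $\Delta_j(\mathcal H_1)$ vanish.

**Loss.** The function

$$
\Gamma(\boldsymbol\Delta)=\min\Big\{2,\ \min\{1,\Delta_0\}+\min_{j\ge1}\Delta_j\Big\}
$$

is concave and Lipschitz, with $\Gamma(\mathbf 0)=0$. Define $\widetilde{\boldsymbol\Delta}$ like $\boldsymbol\Delta$, replacing each $\mu_{\mathcal H}(t)$ by the average output at node 1 of the $R$ corresponding copies. This is a linear function of the output, with mean $\boldsymbol\Delta(\mathcal H)$.

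Use the loss $2-\Gamma(\widetilde{\boldsymbol\Delta})$. Jensen's inequality gives $G(\mathcal H)\le\Gamma(\boldsymbol\Delta(\mathcal H))$. Let $\mathcal H$ be feasible. If $\Delta_0\le0$, then $\Gamma\le\min_{j\ge1}\Delta_j\le1$. If $\Delta_0>0$, then (9) gives $\min_{j\ge1}\Delta_j\le0$, and again $\Gamma\le1$. Hence $G^*\le1$.

As $R\to\infty$, independence of the copies gives $G(\mathcal H_1)\to1$ and $G(\mathcal H_2)\to2$. Put weight $\theta=(1-\epsilon)/(4+4\epsilon)$ on $\mathcal H_2$ and the rest on $\mathcal H_1$. The average of $V$ is at most $1$, and the average gain tends to $1+\theta$. Taking $\epsilon$ small and then $R$ large, (5) completes the proof. ∎

## Appendix D: Proof of Theorem 4

We use the path feeders and the notation of Lemmas 1 and 2 in Appendix G. Build four output nodes whose outputs are

$$
\begin{aligned}
o_1&=\sqrt{1-r^2}\,\sigma(w_1), & o_2&=r\,\sigma(2w_1+w_2),\\
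o_3&=\delta^{-1}\sigma(w_1+w_2), & o_4&=\sigma\Big((M+2)w_1+w_2+\sum_f\zeta_fu_{f1}\Big).
\end{aligned}
$$

This takes eight feeders and one random edge. Give the first three nodes the labels $\sqrt{1-r^2}$, $r$ and $0$, so that $\mathcal C_0=1$. Only $o_4$ is random, and the stated bound $C_v$ gives

$$
V=\frac{(F-1)\operatorname{Var}[o_4]}{\beta(1-r)^2}.
$$

**Upper bounds.** The balanced network with $\mathbf w=(t,-t)$, $t\ge0$, has cost $(1-t)^2$ and $\operatorname{Var}[o_4]=\beta t^2/(F-1)$. Taking $t=1$ proves (a).

The balanced network with $\mathbf w=(1,-M-3)$ has $o_2=o_3=o_4=0$. Its cost is $r^2$ and its variance is zero, so $\mathbb P\le r^2$.

For $t=1-r^2$, the first network has cost $r^4$ and $V=(1+r)^2$. Give it weight $(1+r)^{-2}$ and give the rest to the second network. By (5),

$$
\mathbb D\le r^2-\frac{r^2-r^4}{(1+r)^2}=\frac{2r^3}{1+r}.
$$

**Primal lower bound.** Consider any feasible network with cost below $r^2$. The losses at $o_2$ and $o_3$ force $2w_1+w_2>0$ and $w_1+w_2<\delta$.

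Suppose $w_1>1-r$. Then $w_2<0$, so by Lemma 1 at most $F-1$ of the numbers $u_{f1}$ are positive. Also $(M+2)w_1+w_2>Mw_1$. Lemma 2 gives $V\ge w_1^2/(1-r)^2>1$, a contradiction.

Therefore $w_1\le1-r$ and $2w_1+w_2\le1-r+\delta$. The cost is at least $(1-r^2)r^2+r^2(r-\delta)^2\ge(r-\delta)^2$. ∎

## Appendix E: Proof of Theorem 5

By Lemma 3 in Appendix G, it suffices to construct a selection problem. It has one *safe* vertex without variance, $m$ *risky* vertices with nearly linear gain, and a hard graph of *hidden* vertices. Every hidden selection will be matched by a mixture of safe and risky ones.

We use the following consequence of the PCP theorem [17], [18]. For every fixed $\vartheta\in(0,1)$, given a graph $\mathcal Q_0$ and a positive integer $k$, it is NP-hard to distinguish whether the independence number of $\mathcal Q_0$ equals $k$ or is at most $\vartheta k$. By taking $k$ disjoint copies, we may assume that $k$ is a perfect square.

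**Constants.** Let $\psi(z)=c(1,0)-c(1,z)$ for $z\ge0$. For each standard loss, $\psi$ is concave, $\psi(0)=0$, $0<\psi'(0)\le2$, and $\bar\psi=\sup\psi$ is finite.

Fix a small $\epsilon>0$. Set $\theta=1/(4a^2)\le1/m$ and

$$
\Lambda(s)=1-m\theta+2am\theta s.
$$

Then $\Lambda(1)=\rho_m$. With $\omega=2am\theta/\rho_m\in(0,1]$, we have $\Lambda(s)=\rho_m(1-\omega+\omega s)\ge\rho_ms^\omega$.

The supremum of $\psi(t)/t^\omega$ over $t>0$ is positive and finite. Choose a rational $t_{\rm h}>0$ that attains at least $1-\epsilon$ times this supremum. Choose positive integers $n_{\rm h},n_{\rm s}$ so that

$$
\phi_{\rm h}(s)=\frac{n_{\rm h}\psi(t_{\rm h}s)}{n_{\rm s}\bar\psi}\qquad\text{satisfies}\qquad(1-\epsilon)^3\rho_m\le\phi_{\rm h}(1)\le(1-\epsilon)^2\rho_m.
$$

Then $\phi_{\rm h}(s)\le\phi_{\rm h}(1)s^\omega/(1-\epsilon)\le(1-\epsilon)\Lambda(s)$. Since $\phi_{\rm h}$ is bounded above and $\Lambda$ increases without bound, there is $\bar s\ge1$ with

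$$
\phi_{\rm h}(s)\le(1-\epsilon)\Lambda(\min\{s,\bar s\})\qquad\text{for all }s\ge0.\tag{10}
$$

Next choose a rational $\tau$ with $1-\epsilon<\tau\psi'(0)/(n_{\rm s}\bar\psi)\le1$. For a positive integer $n_{\rm r}$, set $t_{\rm r}=\tau/n_{\rm r}$ and $\phi_{\rm r}(s)=n_{\rm r}\psi(t_{\rm r}s)/(n_{\rm s}\bar\psi)$. By concavity, a large enough $n_{\rm r}$ gives

$$
\phi_{\rm r}(s)\le s\ \text{ for }s\ge0,\qquad\phi_{\rm r}(s)\ge(1-\epsilon)s\ \text{ for }0\le s\le2a\bar s.\tag{11}
$$

Finally, fix $\vartheta\in(0,1)$ with $\phi_{\rm h}'(0)\sqrt\vartheta\le1$. None of these constants depends on $\mathcal Q_0$ or $k$.

**Instance.** Form $\mathcal Q$ by adding to $\mathcal Q_0$ the safe vertex and the $m$ risky vertices, each adjacent to every other vertex. Apply Lemma 3 with $F$ equal to the number of vertices and with the following data.

| Vertex $i$ | Weight $d_i$ | Scale $\lambda_{ij}$ |
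|---|---|---|
| safe | $kn_{\rm s}$ | $0$ for all $j$ |
| $l$th risky | $kn_{\rm r}$ | $1/t_{\rm r}$ if $j=l$, and $0$ otherwise |
| hidden (in $\mathcal Q_0$) | $n_{\rm h}$ | $1/(t_{\rm h}\sqrt k)$ for all $j$ |

The instance is rational and has polynomial size. We state gains in units of $kn_{\rm s}\bar\psi$. There are three kinds of selections.

- The safe vertex has zero variance, and its gain has supremum $1$.
- The $l$th risky vertex with amplitude $t_{\rm r}s$ has gain $\phi_{\rm r}(s)$. It has $V_l=s^2$, and all other $V_j$ vanish.
- An independent set $I$ of $\mathcal Q_0$ with amplitudes $t_{\rm h}s_i$ has gain $\frac1k\sum_{i\in I}\phi_{\rm h}(s_i)$. Every $V_j$ equals $\frac1k\sum_{i\in I}s_i^2$.

For $0\le s\le\bar s$, define a mixture $\mathcal M(s)$ as follows. Give weight $\theta$ to each risky vertex, with amplitude $2as\,t_{\rm r}$. Give weight $1-m\theta$ to a safe selection of gain at least $1-\epsilon$. Every $V_j$ then averages to $s^2$, and by (11) the average gain is at least $(1-\epsilon)\Lambda(s)$.

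**Duality gap.** Take $\mathcal Q_0$ empty and $k=1$, in which case Lemma 3 applies to every $F\ge m+1$. By (11), the optimal gain lies in $(0,1]$. The mixture $\mathcal M(1)$ and (5) give a dual gain of at least $(1-\epsilon)\rho_m$. This proves (a).

**Simulating the oracle.** Consider a hidden selection with $V_j=s^2$. Since $|I|\le k$, we can pad the numbers $s_i$ with zeros to $k$ terms. The right side of (10) is nonnegative, concave and nondecreasing. Jensen's inequality and $\frac1k\sum_is_i\le s$ therefore give

$$
\frac1k\sum_{i\in I}\phi_{\rm h}(s_i)\le(1-\epsilon)\Lambda(\min\{s,\bar s\}).
$$

Thus $\mathcal M(\min\{s,\bar s\})$ has, on average, at least the same gain and at most the same variances. For every $\boldsymbol\gamma\ge0$, one of its components has a Lagrangian no larger than that of the hidden selection.

By Lemma 3, the infimum of the Lagrangian over all SGNNs therefore equals its infimum over safe and risky selections. These form $m+1$ explicit convex problems in one amplitude. To accuracy $\xi/2$, the amplitude can be restricted to $[0,\max\{1,\log(2d_i/\xi)\}]$. Bisection then finds a rational $\xi$-minimizer in polynomial time, and Lemma 3 converts it into an SGNN with known variances. Hence a Lagrangian oracle can be simulated in polynomial time.

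**Deciding the instance.** If the independence number is $k$, take a maximum independent set with all $s_i=1$. This selection is feasible and has gain at least $(1-\epsilon)^3\rho_m$.

If the independence number is at most $\vartheta k$, every feasible hidden selection has gain at most

$$
\frac{\phi_{\rm h}'(0)}k\sum_{i\in I}s_i\le\phi_{\rm h}'(0)\sqrt{|I|/k}\le1.
$$

Feasible safe and risky selections also have gain at most $1$. By Lemma 3, so does every feasible SGNN.

Choose $\epsilon$ so that $(1+\delta\rho_m)(1-\epsilon)^3>1$. The gain returned by an algorithm as in (b) then separates the two cases by a constant factor. The labeled outputs are deterministic, so this gain can be computed to the required precision in polynomial time. Such an algorithm would imply $\mathrm P=\mathrm{NP}$. ∎

## Appendix F: Proof of Proposition 1

**Regularizer.** Let $\mathcal H$ maximize $G-\gamma V$ for $\gamma=G^*/2$, and write $G$ and $V$ for its values. By (6), $G-\gamma V\ge tG-\gamma t^2V$ for $0\le t<1$. Dividing by $1-t$ and letting $t\to1$ gives $G\ge G^*V$. Rescaling gives $G\le G^*\max\{1,\sqrt V\}$, so $V\le1$. Comparing with feasible networks gives $G\ge G-\gamma V\ge G^*-\gamma=G^*/2$.

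For sharpness, use the hinge loss, for which $\psi(t)=\min\{t,1\}$. Apply Lemma 3 to two adjacent vertices with weights $1,2$ and scales $0,1+\epsilon$, where $0<\epsilon<1$. Then $G^*=2/(1+\epsilon)$.

The first vertex attains $G-\gamma V=1$. The second gives $2\min\{t,1\}-\gamma't^2$, where $\gamma'=\gamma(1+\epsilon)^2$. If $\gamma'>1$, its maximum is $1/\gamma'<1$. If $\gamma'\le1$, its maximum is attained only at amplitudes $t\ge1$, which are infeasible. So a feasible minimizing selection has gain at most $1$.

By Lemma 3, a feasible minimizing SGNN yields a feasible minimizing selection with at least the same gain. Its gain is therefore at most $1=(1+\epsilon)G^*/2$.

**Trade-off curves.** The two monotonicity properties follow from the definition and (6). For the converse, apply Lemma 3 to the complete graph with weights $g_i$, scales $s_i$ and the hinge loss. This gives $g(s)=\max_ig_i\min\{1,s/s_i\}$, which equals $g_i$ at $s=s_i$. ∎

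## Appendix G: Lemmas and Proofs

In this appendix, $\sigma$ is the ReLU, the shift is the adjacency matrix, and

$$
\beta=p(1-p),\qquad M=4/\beta.
$$

A *feeder* is a tree of stable edges with nodes on levels $0,\dots,LK-1$ and a single root on level $LK-1$. Its input signal vanishes outside level $0$. It has a type $i\in\{1,\dots,N\}$ and a scale $\lambda\ge0$. We use one of two families.

- *Path feeders* ($N=2$, $L\ge2$) are paths with one node per level. The input is $\lambda$ for type 1 and $-\lambda$ for type 2.
- *Forked feeders* ($N\ge2$, $L\ge4$) consist of two ascending paths that start on level $0$, merge on level $2K$, and continue as one path. The two inputs are $\lambda$ and $-i\lambda$.

A *feeder tree* has *output nodes* on level $LK$. Each output node is joined to the roots of its own feeders by stable or random edges. The output nodes are joined to each other by a path of stable edges.

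**Lemma 1.** *Consider a feeder tree and let $F\ge N$.*

*(a) Every network determines numbers $u_{fi}$, with sums $w_i=\sum_{f=1}^Fu_{fi}$, such that the output at each output node is the ReLU of a sum over its feeders. A feeder of type $i$ and scale $\lambda$ contributes $\lambda w_i$ through a stable edge, and $\lambda\sum_f\zeta_fu_{fi}$ through a random edge. Here the $\zeta_f$ are independent Bernoulli$(1-p)$ variables. The outputs at all other nodes are deterministic.*

*(b) If some $w_l<0$, then for every $i$ at most $F-1$ of the numbers $u_{fi}$ are positive.*

*(c) Let $\mathbf w\in\mathbb R^N$, with $w_1\ge0\ge w_2$ in the case of path feeders. Some network, called balanced, has*

$$
u_{fi}=\frac{(w_i)_+}{F-1}\ \ (f<F),\qquad u_{Fi}=\min\{w_i,0\}.
$$

*It is computable in polynomial time when $\mathbf w$ is rational.*

*Proof.* Each shift raises the highest level of the support by at most one, and $\sigma(0)=0$. Thus the features of layer $\ell$ vanish above level $\ell K$. Their values on level $\ell K$ arise only from the coefficients of order $K$, along ascending paths from level $(\ell-1)K$.

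Let $z_{fi}\ge0$ be feature $f$ of layer $L-1$ at the unique node on level $(L-1)K$ of a feeder of type $i$ and scale $1$. By homogeneity, scale $\lambda$ gives $\lambda z_{fi}$. Set $u_{fi}=h_{KL}^{1f}z_{fi}$.

An edge incident to an output node can carry a nonzero value only in the $K$th shift of a last-layer filter, and only from a root to that output node. These $F$ shifts are independent. This proves (a).

If $w_l<0$, then $h_{KL}^{1f}<0$ for some $f$, and so $u_{fi}\le0$ for every $i$. This proves (b).

For (c), use only coefficients of order $K$, and give the last layer the coefficients $1,\dots,1,-1$. We need $z_{fi}=(w_i)_+/(F-1)$ for $f<F$, and $z_{Fi}=(-w_i)_+$.

For path feeders, give the first layer the coefficient $w_1/(F-1)$ for $f<F$ and $w_2$ for $f=F$. The remaining hidden layers copy their features.

For forked feeders, let the first layer compute the positive and negative parts of the input. Their sums at the merging node are $1$ and $i$. The second layer can therefore compute $(i-g+1)_+$ for $g=1,\dots,N$. This $N\times N$ matrix is triangular with unit diagonal. By solving a linear system, the third layer can produce any nonnegative array $(z_{fi})$. The remaining hidden layers copy it. ∎

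The next lemma shows that, with a large enough offset, clipping by the final ReLU cannot bring the variance below that of the balanced network.

**Lemma 2.** *Let $u_1,\dots,u_F$ have sum $w>0$ and at most $F-1$ positive entries. Let $\zeta_f$ be independent Bernoulli$(1-p)$ variables, and let $d\ge Mw$. Then $Y=\sigma(d+\sum_f\zeta_fu_f)$ satisfies*

$$
\operatorname{Var}[Y]\ge\frac{\beta w^2}{F-1}.
$$

*Proof.* Let $u_+$ and $u_-$ be the sums of the positive and negative parts of the entries, so that $u_+=w+u_-$. Set $Z=\sum_f(\zeta_f-\mathbb E\zeta_f)u_f$. By the Cauchy–Schwarz inequality,

$$
s^2:=\mathbb EZ^2=\beta\sum_fu_f^2\ge\frac{\beta u_+^2}{F-1}.\tag{12}
$$

If $u_-\le d$, the argument of the ReLU is never negative. Then $\operatorname{Var}[Y]=s^2$, and (12) proves the claim.

Otherwise $u_+\ge Mw$. A centered $\zeta_f$ has fourth moment at most $\beta$, and $3\beta^2\le\beta$. Expanding the fourth power gives $\mathbb EZ^4\le\beta(\sum_fu_f^2)^2=s^4/\beta$. By Hölder's inequality, $(\mathbb E|Z|)^2\ge s^6/\mathbb EZ^4\ge\beta s^2$. Since $\mathbb EZ=0$,

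$$
s\sqrt{\operatorname{Var}[Z_+]}\ge\operatorname{Cov}(Z,Z_+)=\mathbb EZ_+^2\ge\frac{(\mathbb E|Z|)^2}4\ge\frac{s^2}M.
$$

Now $Z_+=(Y-d-(1-p)w)_+$ is a 1-Lipschitz function of $Y$. Hence $\operatorname{Var}[Y]\ge\operatorname{Var}[Z_+]\ge s^2/M^2$. Together with (12) and $u_+\ge Mw$, this proves the claim. ∎

Let $\mathcal Q$ be a graph on $N\ge2$ vertices with no isolated vertex. Give its vertices positive integer weights $d_i$ and scales $\lambda_{ij}\ge0$ for $j=1,\dots,m$. Fix a standard loss and let $\psi(z)=c(1,0)-c(1,z)$. A *selection* is an independent set $I$ with amplitudes $t_i\ge0$. Its gain and variances are

$$
G=\sum_{i\in I}d_i\psi(t_i),\qquad V_j=\sum_{i\in I}\lambda_{ij}^2t_i^2.
$$

**Lemma 3.** *Let $L\ge4$ and $F\ge N$. There is an instance of (3) on a feeder tree with the following properties.*

*(a) Every selection is realized by an SGNN with the same gain and variances.*

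*(b) For every SGNN, some selection has at least its gain and at most its variances.*

*Only the bounds $C_j$ depend on $F$. The tree has size polynomial in $L$, $K$, $m$, $N$ and $\sum_id_i$. For rational data, the SGNN in (a) is computable in polynomial time.*

*Proof.* Use forked feeders and create the following output nodes.

- For each vertex $i$, create $d_i$ nodes with output $\sigma(w_i)$ and label $+1$.
- For each edge $\{i,l\}$ of $\mathcal Q$, create one node with output $8d_{\max}\sigma(w_i+w_l)$ and label $-1$, where $d_{\max}=\max_id_i$.
- For each pair $(i,j)$, create one unlabeled node in region $j$ with output $\lambda_{ij}\sigma(Mw_i+\sum_f\zeta_fu_{fi})$.

Put all remaining nodes in region 1 and set $C_j=\beta/((F-1)|\mathcal V_j|)$. Then $V_j$ is $(F-1)/\beta$ times the total variance of the nodes $(i,j)$.

For (a), take the balanced network with $w_i=t_i$ on $I$ and $w_i=-\max_{l\in I}t_l$ elsewhere, or $\mathbf w=\mathbf 0$ if $I$ is empty. The nodes for edges of $\mathcal Q$ and for vertices outside $I$ all output zero. For $i\in I$, node $(i,j)$ has variance $\lambda_{ij}^2\beta t_i^2/(F-1)$, as required.

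For (b), take any network and set

$$
I=\{i: w_i>0\text{ and }w_l<0\text{ for every neighbor }l\text{ of }i\},\qquad t_i=w_i.
$$

This set is independent. Each $i\in I$ has a neighbor $l$ with $w_l<0$, so Lemmas 1(b) and 2 give $V_j(\mathcal H)\ge\sum_{i\in I}\lambda_{ij}^2t_i^2$.

It remains to compare the gains. For $z\ge0$, every standard loss satisfies $\psi(z)\le2z$ and $c(-1,z)-c(-1,0)\ge z/2$. A vertex $i\notin I$ with $w_i>0$ has a neighbor $l$ with $w_l\ge0$. Its nodes contribute at most $2d_{\max}\sigma(w_i+w_l)$ to the gain, and we charge this amount to the edge $\{i,l\}$. Each edge is charged at most twice, while its own node reduces the gain by at least $4d_{\max}\sigma(w_i+w_l)$. Hence $G(\mathcal H)\le\sum_{i\in I}d_i\psi(t_i)$. ∎
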